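# Polynomial-Time Gaussian Regression over (c, γ)-Contamination Neighborhoods: A Bias Formula with Matching Statistical Query and Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the maximum bias of a regression estimate can be when the number $p$ of regressors is large and the estimate must be computed in polynomial time. The model has standard normal regressors and errors and no intercept. The $n$ observations come from a $(c,\gamma)$-contamination neighborhood with $0<\gamma<1/2$. For each integer $k\ge1$, a moment problem not involving $p$ defines a number $B_k(c,\gamma)$. For every fixed $\varepsilon>0$, a polynomial-time estimate has maximum bias at most $B_k+\varepsilon$ when $n\gg p^k\log p$. No statistical query algorithm with polynomially many queries improves on $B_k$ when $n\ll(p/\log p)^{k+1}$, and a corresponding low-degree bound holds. Optimality among all polynomial-time estimates is conditional on the low-degree hypothesis. The numbers $B_k$ decrease to the unrestricted minimax bias. We determine exactly when $B_k$ is finite, and we find its sharp asymptotic form for small total variation neighborhoods.

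*AMS subject classifications:* Primary 62F35; secondary 62J05, 68Q17.

*Key words:* maximum asymptotic bias, robust regression, $(c,\gamma)$-contamination neighborhoods, breakdown point, moment problem, statistical queries.

## 1. Introduction

The maximum bias has been a basic measure of robustness since Huber (1964). In regression under $\varepsilon$-contamination, Martin, Yohai and Zamar (1989) minimized it within classes of estimates, He and Simpson (1993) bounded it below for all estimates, and Berrendero and Zamar (2001) computed it for estimates that minimize a functional of the residuals.

Ando and Kimura (2003) introduced the $(c,\gamma)$-neighborhoods, which allow observations to be removed as well as added. Ando and Kimura (2015) bounded the maximum bias of S-, $\tau$- and CM-estimates over them. Their bounds show that a suitable S-estimate has finite bias for every $\gamma<1/2$, whatever the value of $c$. These estimates are global minimizers of nonconvex criteria, and no algorithm for them is known to run in time polynomial in $p$. The theory therefore does not tell us what bias a computable estimate can have.

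Polynomial-time robust estimation in high dimension goes back to Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). For regression under small contamination, Diakonikolas, Kong and Stewart (2019) obtained error $O(\delta\log(1/\delta))$ over total variation neighborhoods of radius $\delta$. Diakonikolas, Kane, Pensia and Pittas (2023) obtained $O(\varepsilon)$ under $\varepsilon$-contamination. For a normal mean, Diakonikolas, Kane and Stewart (2017) found a statistical query barrier at $\delta\sqrt{\log(1/\delta)}$. Further trade-offs between error, sample size and time are known for a majority of outliers (Karmalkar, Klivans and Kothari, 2019; Diakonikolas et al., 2021), for subquadratic samples (Adil et al., 2026), and for selectively missing data (Diakonikolas, Kane and Pittas, 2026; Verchand et al., 2026). These works determine rates. We know of none that determines the attainable bias itself, as a function of the sample size, at a fixed level of contamination.

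In this paper we do so for the Gaussian model with known covariance and scale, no intercept, and $0<\gamma<1/2$. Let $n=p^\kappa$ with $k<\kappa<k+1$. Then a number $B_k(c,\gamma)$ can be approached arbitrarily closely in polynomial time, and the statistical query and low-degree lower bounds hold at this same number. The bias is thus a step function of $\kappa$, to the extent that these two standard models capture efficient computation.

Two consequences concern total variation neighborhoods. First, $B_1,\dots,B_5$ become infinite at about 26%, 36%, 43%, 48% and 50% contamination. Second,

$$B_1(1,\delta)\sim2\sqrt\pi\,\delta\sqrt{\log(1/\delta)}\qquad(\delta\to0),$$

and for general $k$ the constant is given by an extremal problem for polynomials.

Several ideas come from earlier work. The hidden-direction construction is that of Diakonikolas, Kane and Stewart (2017). Its conditional form, and the use of moment duality in it, are from Diakonikolas, Kong and Stewart (2019) and Diakonikolas et al. (2021). Filtering down to a small subspace and then searching it appears in Diakonikolas et al. (2018). Slicing goes back to Li (1991), and the growth of a subspace by conditioning on cells appears in Diakonikolas, Iakovidis, Kane and Ren (2025). What is new is the formula for $B_k$, together with a filter that loses no constant factor, so that the two sides meet.

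Section 2 defines $B_k$. Section 3 states the main results. Section 4 treats breakdown and total variation. Section 5 contains the proofs.

## 2. Preliminaries

Let $H_\theta$ be the law of $(y,x)$ in the model

$$y=\theta^\top x+u,\qquad x\sim N(0,I_p),\quad u\sim N(0,1),$$

with $x$ and $u$ independent. Fix $0<\gamma<1/2$ and $1-\gamma\le c<\infty$, and put

$$\mathcal P_\theta=\{H:\ H(E)\le cH_\theta(E)+\gamma\text{ for all Borel sets }E\}.$$

The choice $c=1-\gamma$ gives gross-error neighborhoods, and $c=1$ gives total variation neighborhoods. We use the characterization of Ando and Kimura (2003) in the following form.

**Proposition 2.1.** *A law $H$ belongs to $\mathcal P_\theta$ if and only if $H\ge Q$ for some measure $Q\le cH_\theta$ of mass $1-\gamma$.*

Let $T=(T_p)$ be a sequence of possibly randomized estimates, based on $n=n_p$ independent observations from $H$. Its *maximum asymptotic bias* $B_T$ is the infimum of the numbers $r$ such that

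$$\sup_{\theta\in R^p}\ \sup_{H\in\mathcal P_\theta}\Pr\nolimits_H(|T_p-\theta|>r)\to0\qquad(p\to\infty).$$

Polynomial time means polynomial in $n$ and the length of the data. We treat real arithmetic and eigendecompositions as exact, and solve semidefinite programs only to a fixed accuracy.

Let $\phi$ and $\phi_m$ be the standard normal densities on $R$ and $R^m$, and let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For $k\ge1$ put $K_k=\sum_{j\le k}h_j^2$. Let $\mathcal F_k$ be the compact set of nonnegative polynomials $f$ on $R$ of degree at most $2k$ with $\int f\phi=1$. Each such $f$ is a sum of squares, so $f\le K_k$.

The reduced model has $m\ge0$ *visible* regressors $w$ and one *hidden* regressor $z$. For $(b,t)\in R^m\times[0,\infty)$ its density is

$$\varphi_{b,t}(y,w,z)=\phi(y-b^\top w-tz)\,\phi_m(w)\,\phi(z).$$

For $0\le q\le c\varphi_{b,t}$ define

$$\lambda_q(y,w)=\max_{f\in\mathcal F_k}\int f(z)\,q(y,w,z)\,dz .$$

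This is the largest eigenvalue of the matrix $(\int h_ih_jq\,dz)_{0\le i,j\le k}$.

**Definition 2.1.** A set $S\subset R^m\times[0,\infty)$ is *$(k,\eta)$-compatible* if there is a function $\bar\lambda(y,w)$ with $\int\bar\lambda\le1+\eta$ such that every $(b,t)\in S$ admits a $q$ with

$$0\le q\le c\varphi_{b,t},\qquad\int q\ge1-\gamma-\eta,\qquad\lambda_q\le\bar\lambda.\tag{2.1}$$

For $\eta=0$ we say *$k$-compatible*. Put

$$\operatorname{rad}S=\min_{a\in R^m}\sup_{(b,t)\in S}(|b-a|^2+t^2)^{1/2},$$

and call the minimizing $a$ the center of $S$. Finally, define

$$B_k=B_k(c,\gamma)=\sup\{\operatorname{rad}S:\ m\ge0,\ S\text{ finite and }k\text{-compatible}\}.\tag{2.2}$$

Informally, the points of a compatible set can be contaminated so that they give the same law of $(y,w)$, while $z$ has normal conditional moments up to order $2k+1$. Clearly $B_1\ge B_2\ge\cdots$.

**Remark 2.1.** Compatibility is preserved by taking subsets, by rotating $w$, and by translating all the $b$'s, which amounts to replacing $y$ by $y-a^\top w$. It is also preserved by adding, or integrating out, coordinates of $w$ in which all the $b$'s vanish.

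**Remark 2.2.** For bounded $S$ the minimax theorem gives

$$(\operatorname{rad}S)^2=\sup_\nu E_\nu\bigl(|b-E_\nu b|^2+t^2\bigr),$$

where $\nu$ runs over finitely supported laws on $S$. Replacing $\nu$ by the empirical law of $N$ independent draws retains, in expectation, at least a fraction $1-1/N$ of this quantity. Hence some subset of at most $N$ points has squared radius at least $(1-2/N)(\operatorname{rad}S)^2$ (compare Bădoiu and Clarkson, 2008). In particular, (2.2) is approximated by sets of bounded size in bounded dimension.

## 3. Main results

We state three lemmas and then three theorems. The first lemma says that (2.2) is stable, uniformly in the dimension.

**Lemma 3.1.** *Let $B_k<\infty$ and $F,\varepsilon>0$. There is $\eta>0$ such that, for every $m$, each $(k,\eta)$-compatible subset of $\{|b|^2+t^2\le F^2\}$ has radius at most $B_k+\varepsilon$.*

The second lemma is the filter. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(N(0,I_p))$. Let $\Sigma_k$ be the set of sums of squares of polynomials of degree at most $k$ on $R^p$ that have normal mean 1.

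**Lemma 3.2.** *Let $0<\tau<1$ and $x_1,\dots,x_n\in R^p$, with $n\ge p^k$. Suppose that an unknown index set $G$ satisfies*

$$\frac1n\sum_{i\in G}(f(x_i)-1)_+\le c\|f-1\|+\frac{\tau^2}4\qquad\text{for all }f\in\Sigma_k.\tag{3.1}$$

*Given any index set $I$, one can compute in polynomial time a subspace $W_I$, of dimension bounded in terms of $k,c,\tau$, such that*

$$\frac1n\sum_{i\in I\cap G}\min\{f(v^\top x_i),L\}\le\frac{|I|}n+(2+L)\tau\tag{3.2}$$

*for all unit vectors $v\perp W_I$, all $f\in\mathcal F_k$ and all $L\ge0$.*

The third lemma supplies the least favorable contaminations.

**Lemma 3.3.** *Let $0<r<B_k$. There are a set $S=\{(b_i,t_i):i\le N\}$ with $\operatorname{rad}S>r$, a probability density $\bar\lambda(y,w)$, and nonnegative functions $\zeta_i\in L^2(\bar\lambda\phi)$ with the following properties.*

*(a) $\bar\lambda(y,w)\phi(z)\zeta_i(y,w,z)$ is a density in the $(c,\gamma)$-neighborhood of $\varphi_{b_i,t_i}$.*

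*(b) $\int f\zeta_i\phi\,dz=\int f\phi\,dz$ for all $(y,w)$ and all polynomials $f(z)$ of degree at most $2k+1$.*

Write $x=(w,\tilde x)$ and $H_*=\bar\lambda\otimes N(0,I_{p-m})$. For a unit vector $v\in R^{p-m}$, let $H_{i,v}$ have density $\zeta_{i,v}=\zeta_i(y,w,v^\top\tilde x)$ with respect to $H_*$. By (a), $H_{i,v}\in\mathcal P_{(b_i,t_iv)}$.

**Theorem 3.1.** *Let $B_k(c,\gamma)<\infty$ and $\varepsilon>0$. There is a polynomial-time estimate $T$, depending on $k,c,\gamma,\varepsilon$, such that $B_T\le B_k(c,\gamma)+\varepsilon$ whenever $n/(p^k\log p)\to\infty$.*

A *statistical query algorithm with sample parameter $n$* (Feldman et al., 2017) sees $H$ only through queries $g:R^{p+1}\to[0,1]$. A legal answer is any number within $\max\{1/n,\sqrt{Hg(1-Hg)/n}\}$ of $Hg=\int g\,dH$. Its bias is defined as before, for the worst legal answers.

**Theorem 3.2.** *(a) If $n=o((p/\log p)^{k+1})$, every statistical query algorithm $T$ making polynomially many queries has $B_T\ge B_k(c,\gamma)$.*

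*Now fix $0<r<B_k$, take the laws above, and let $v$ be uniform on the sphere.*

*(b) If $d\ge1$ and $n=o((p/d)^{k+1})$, then for each $i$ the likelihood ratio of $E_vH_{i,v}^n$ to $H_*^n$, projected on the functions of degree at most $d$ in $\tilde x_1,\dots,\tilde x_n$, has $L^2(H_*^n)$-norm $1+o(1)$. The dependence on the other variables is unrestricted.*

*(c) Suppose that $n\to\infty$ and that a polynomial-time estimate has $B_T<r$. Then, for some $i$ and infinitely many $p$, a polynomial-time test between $H_*^{2n}$ and $E_vH_{i,v}^{2n}$ has error probabilities summing to at most $1-1/N+o(1)$.*

**Theorem 3.3.** *Let $B_\infty=\lim_kB_k$. Then $B_\infty<\infty$, and every sequence of estimates has $B_T\ge B_\infty$, whatever its sample size and running time.*

By Theorems 3.1 and 3.3, $B_\infty$ is the unrestricted minimax bias. It can be approached arbitrarily closely with polynomial time and polynomial sample size.

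**Remark 3.1.** The low-degree hypothesis (Hopkins, 2018) predicts that (b), with $d=\log^2p$, rules out tests as in (c). If this is true for these testing problems, then $B_k$ is the minimax bias among all polynomial-time estimates when $n=p^\kappa$ and $k<\kappa<k+1$. We do not prove the hypothesis. The estimate in Theorem 3.1 uses the sample directly and is not claimed to be a statistical query algorithm. Its constants grow extremely fast as $\varepsilon\to0$, so it is not a practical procedure.

## 4. Breakdown and total variation neighborhoods

We have no closed form for $B_k$ in general, but it is controlled by two simpler quantities. Let $R_k$ be the supremum of the $t$ for which the single point $t$ is $k$-compatible with $m=0$. Put

$$\beta=\cot\frac{\pi(1-2\gamma)}{2c},$$

which is the two-point bound of He and Simpson (1993) and Ando and Kimura (2003) for this model. Define $a_0\in(0,\infty]$ and $\Lambda_k$ by

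$$c\int_{-a_0}^{a_0}\phi=1-\gamma,\qquad\Lambda_k=c\int_{-a_0}^{a_0}K_k\phi .$$

**Theorem 4.1.** *(a) $\max(R_k,\beta)\le B_k$ and $1+B_k^2\le(1+R_k^2)(1+2\beta^2)$. Also $\beta\le B_\infty\le\sqrt2\,\beta$.*

*(b) $B_k<\infty$ if and only if $\Lambda_k>1$. In that case $R_k^2\le ck(k+1)/(\Lambda_k-1)$.*

For gross errors $\Lambda_1=2(1-\gamma)$, so nearly linear samples give finite bias for every $\gamma<1/2$. Once observations can also be removed, the breakdown point of $B_k$ depends on $c$, unlike that of an S-estimate. Table 1 gives the case $c=1$.

*Table 1. The supremum of the $\delta<1/2$ with $B_k(1,\delta)<\infty$, to two decimals.*

| $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| breakdown point | 0.26 | 0.36 | 0.43 | 0.48 | 0.50 |

For small neighborhoods, let

$$A_k=\max\{g'(0):\ g\text{ a polynomial},\ \deg g\le2k,\ g\ge0\text{ on }R,\ g\le1\text{ on }[-1,1]\}.$$

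**Theorem 4.2.** *For fixed $k$, as $\delta\to0$,*

$$B_k(1,\delta)\sim\frac{\sqrt\pi}{A_k}\,\delta\sqrt{\log(1/\delta)} .$$

*Moreover $A_1=1/2$ and $k-\pi/4\le A_k\le k-1/2$.*

Since $B_\infty(1,\delta)\le\sqrt2\tan\pi\delta$, each fixed $B_k$ exceeds the unrestricted minimax bias by a factor that is unbounded as $\delta\to0$. Each further power of $p$ in the sample size strictly lowers the leading constant.

## 5. Proofs

**Proof of Lemma 3.1.** Suppose the lemma is false. By Remarks 2.1 and 2.2, there are a fixed $N$ and $(k,\eta_l)$-compatible sets of $N$ points in $R^N\times[0,\infty)$, with $\eta_l\to0$. These sets lie in the given ball and have radius at least $B_k+\varepsilon/2$. Pass to a subsequence along which the points converge.

The densities $\varphi_{b,t}$ at these points then converge in $L^1$ with weight $(1+z^2)^k$. The functions $q_{i,l}$ of (2.1) are dominated by $c$ times these densities. By the Dunford–Pettis theorem they have weak limits $q_i$ along a further subsequence. The limits satisfy the first two conditions of (2.1) with $\eta=0$.

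The functional $(q_1,\dots,q_N)\mapsto\int\max_i\lambda_{q_i}$ is convex, and it is norm continuous because $f\le K_k$ on $\mathcal F_k$. It is therefore weakly lower semicontinuous, and its value at the limit is at most 1. The limiting set is thus $k$-compatible with radius greater than $B_k$, a contradiction. □

**Proof of Lemma 3.2.** Put $\mu=\tau^2/(4c)$. For weights $\alpha\in[0,1]^I$ write $|\alpha|=n^{-1}\sum\alpha_i$. For a polynomial $g$ of degree at most $2k$ on $R^p$, define

$$D(\alpha,g)=\max_{f\in\Sigma_k}\Bigl\{\frac1n\sum_{i\in I}\alpha_i(f(x_i)-1)-\langle g,f-1\rangle\Bigr\}.$$

Taking $f=1$ shows that $D\ge0$. Also, $D$ is the largest eigenvalue of a matrix of order $O(p^k)$ that is linear in $(\alpha,g)$, so $D$ is subadditive. Minimizing

$$\Phi(\alpha,g)=D(\alpha,g)+\mu\|g\|-\tau|\alpha|$$

is a semidefinite program, and $\Phi(0,0)=0$. Compute $(\alpha,g)$ within $\tau^2/2$ of the minimum and with $\Phi\le0$. Then

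$$D(\alpha,g)\le\tau,\qquad\|g\|\le\tau/\mu.\tag{5.1}$$

Let $\alpha_i^*=1-\alpha_i$ on $I\cap G$, and $\alpha^*_i=0$ elsewhere. By the minimax theorem and (3.1),

$$\inf_{g^*}\{D(\alpha^*,g^*)+\mu\|g^*\|\}=\max_{f\in\Sigma_k,\ \|f-1\|\le\mu}\frac1n\sum\alpha_i^*(f(x_i)-1)\le\frac{\tau^2}2 .$$

Compare $(\alpha,g)$ with $(\alpha+\alpha^*,g+g^*)$. Subadditivity gives $-\tau^2/2\le\tau^2/2-\tau|\alpha^*|$, so $|\alpha^*|\le\tau$.

Let $\Gamma=E\,\nabla g\nabla g^\top$ under $N(0,I_p)$. The Hermite expansion gives $\operatorname{tr}\Gamma\le2k\|g\|^2$. Let $W_I$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues above $\tau^2/9^k$. By (5.1), its dimension is at most $2k9^k/\mu^2$.

Take a unit vector $v\perp W_I$ and $f\in\mathcal F_k$, and put $f_v(x)=f(v^\top x)$, so that $f_v\in\Sigma_k$. Gaussian hypercontractivity gives $\|f_v\|\le3^k$. The Gaussian Poincaré inequality gives $\operatorname{Var}E(g\mid v^\top x)\le v^\top\Gamma v$. Hence $\langle g,f_v-1\rangle\le\tau$, and (5.1) yields

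$$\frac1n\sum_{i\in I}\alpha_if_v(x_i)\le\frac{|I|}n+2\tau .$$

Since $\min(f_v,L)\le\alpha_if_v+\alpha_i^*L$ on $I\cap G$, (3.2) follows. □

**Proof of Lemma 3.3.** *Step 1: creating slack.* Take a finite $k$-compatible set of radius $r_0>r$. Translate its center to 0 and keep only the points of norm $r_0$. By Remark 2.2 the radius is unchanged. We may assume that $\int q_i=1-\gamma$ and $\int\bar\lambda=1$.

Fix $\rho<1$. Replace each coordinate $s$ of $(y/\sqrt{1+r_0^2},w,z)$ by $\rho s+\sqrt{1-\rho^2}\,\xi$, with independent standard normal $\xi$'s. Then rescale $y$ so that its nominal residual variance is 1. Because all the points have the same norm, this one Markov kernel sends every $\varphi_{b_i,t_i}$ to $\varphi_{\sigma b_i,\sigma t_i}$, where $\sigma\to1$ as $\rho\to1$. Choose $\rho$ so that $\sigma r_0>r$, and let $q_i^\circ$ and $\bar\lambda^\circ$ be the images of $q_i$ and $\bar\lambda$.

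For $f\in\mathcal F_k$, the polynomial $Uf(z)=Ef(\rho z+\sqrt{1-\rho^2}\xi)$ belongs to $\mathcal F_k$ and has a minimum $e_f>0$. Applying $\lambda_{q_i}\le\bar\lambda$ to the nonnegative polynomial $Uf-e_f$ gives

$$\bar\lambda-\int(Uf)q_i\,dz\ \ge\ e_f\Bigl(\bar\lambda-\int q_i\,dz\Bigr).$$

The right side is nonnegative and has integral $e_f\gamma>0$. The transition density of $(y,w)$ is everywhere positive, so $\int fq_i^\circ\,dz<\bar\lambda^\circ$ everywhere. By compactness of $\mathcal F_k$ we obtain $\int\max_i\lambda_{q_i^\circ}<1$.

Rename the new points and functions $(b_i,t_i)$ and $q_i$. Redefine $\bar\lambda$ as $\max_i\lambda_{q_i}$ plus the positive multiple of a multivariate Cauchy density that makes $\int\bar\lambda=1$.

*Step 2: matching moments.* On the polynomials of degree at most $2k+1$, consider the functionals $f\mapsto\int f\omega\phi$, where $\omega$ is bounded and $\inf\omega>0$. They form a convex cone $\mathcal C$. This cone is open, because every functional can be represented by a polynomial restricted to $[-1,1]$.

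Every functional $\mathcal L$ that is strictly positive on $\mathcal F_k$ belongs to $\mathcal C$. Otherwise, separation gives $f\ne0$ with $\mathcal Lf\le0\le\int f\omega\phi$ for all $\omega$. Then $f\ge0$, so $f$ is a positive multiple of a member of $\mathcal F_k$, a contradiction.

Apply this to

$$\mathcal L_{y,w}f=\int f\phi\,dz-\bar\lambda(y,w)^{-1}\int fq_i\,dz .$$

This functional is continuous in $(y,w)$. At infinity it tends to $f\mapsto\int f\phi$, since $q_i$ has Gaussian tails and $\bar\lambda$ has at least Cauchy tails. Its range therefore has compact closure in $\mathcal C$, and lies in the convex hull of finitely many members of $\mathcal C$. Hence $\mathcal L_{y,w}$ is represented by a bounded measurable function $\omega_i(y,w,z)\ge0$.

Put $\zeta_i=\omega_i+q_i/(\bar\lambda\phi)$. Then (b) holds by construction, and (a) follows from Proposition 2.1. Finally $q_i\le c\phi(z)$, so $\int q_i^2/(\bar\lambda\phi)\le c\int q_i/\bar\lambda<\infty$. □

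**Proof of Theorem 3.1.** *Step 1: regular samples.* Let $H\ge Q$ be as in Proposition 2.1. We may mark each observation as good with probability $1-\gamma$, in such a way that the good ones have law $Q/(1-\gamma)$. Attach independent $\xi_i\sim N(0,1)$ to the observations, and extend $Q$ to $Q\otimes N(0,1)$. Let $G$ be the set of good indices, and let $Q_n$ give mass $1/n$ to each good $(y_i,\xi_i,x_i)$.

For fixed $\eta_0>0$, the following hold with probability tending to 1, uniformly in $\theta$ and $H$.

(R1) $|Q_n(E)-Q(E)|\le\eta_0$ for every intersection $E$ of at most $1/\eta_0$ open or closed halfspaces.

(R2) $Q_n(f-1)_+\le c\|f-1\|+\eta_0$ for every $f\in\Sigma_k$.

The sets in (R1) have Vapnik–Chervonenkis dimension $O(p)$, which proves (R1).

For (R2), let $\Psi(x)$ be the vector of orthonormal Hermite products of degree at most $k$. Each $f\in\Sigma_k$ equals $\Psi^\top A\Psi$ with $A\succeq0$ and $\operatorname{tr}A=1$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

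$$E\sup_f|(Q_n-Q)(f-1)_+|\le4e,\qquad e=E\Bigl\|\frac1n\sum_{i\in G}\pm\Psi(x_i)\Psi(x_i)^\top\Bigr\|_{\rm op},$$

with independent random signs. We have $|\Psi(x)|^2\le C(p+|x|^2)^k$, and the $x$-marginal of $Q$ is at most $cN(0,I_p)$. Consequently

$$E\max_{i\in G}|\Psi(x_i)|^2\le C(p+\log n)^k,\qquad E\|Q_n\Psi\Psi^\top\|_{\rm op}\le c+2e.$$

The matrix Khintchine inequality, used as in Rudelson (1999), gives

$$e^2\le C\,\frac{(p+\log n)^k\log p}{n}\,(c+2e).$$

Hence $e\to0$. Since $Q(f-1)_+\le c\|f-1\|$, (R2) follows.

The rest of the proof is deterministic. The constant $\eta_0$ is chosen last and depends only on $k,c,\gamma,\varepsilon$.

*Step 2: a local estimate.* Put $F=2(B_k+\varepsilon)+1$, and assume for now that $|\theta|\le F$. Take $\eta\le\min(\varepsilon/4,1)$ from Lemma 3.1, applied with $\varepsilon/2$. We construct subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_J$.

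Given $V_j$ of dimension $m$, let $w$ be orthonormal coordinates of the projection of $x$ on $V_j$. Choose $Z$ so that $c\varphi_{b,t}$ has mass at most $\eta/3$ outside $[-Z,Z]^{m+2}$ whenever $|(b,t)|\le F$. Divide $[-Z,Z]^{m+1}$ into $M$ congruent cubes. Make them so small that, for these $(b,t)$ and each $|z|\le Z$, the minimum of $\varphi_{b,t}(\cdot,\cdot,z)$ on any cube is at least $1-\eta/3$ times its maximum there. Put

$$L=\max_{|z|\le Z}K_k(z),\qquad\tau=\frac{\eta}{4M(2+L)}.$$

For each cube $C$, let $I_C=\{i:(y_i,w_i)\in C\}$. Apply Lemma 3.2 to these sets, and put $V_{j+1}=V_j+\sum_CW_{I_C}$.

Let $n_C$ be $|I_C|/n+\eta/(2M)$, rounded up to a multiple of $\eta/(2M)$. Put $\bar\lambda=n_C/\operatorname{vol}C$ on $C$, and $\bar\lambda=0$ outside the cubes. Then $\int\bar\lambda\le1+\eta$. Let $S_j$ be the set of all $(b,t)$ of norm at most $F$ that admit a $q$ satisfying (2.1) with this $\bar\lambda$. Lemma 3.1 gives $\operatorname{rad}S_j\le B_k+\varepsilon/2$. Let $a_j\in V_j$ be the center of $S_j$, or 0 if $S_j$ is empty. The local estimate is

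$$\bar a=\frac1J\sum_{j<J}a_j.$$

For fixed $J$, the dimensions of the $V_j$ are bounded independently of $p$ and $n$, and $(n_C)$ takes finitely many values. The coordinates of $a_j$ are therefore read from a fixed finite table. Only finitely many values of $\tau$ occur, so (R2) implies (3.1) when $\eta_0$ is small.

*Step 3: its error.* For each $j<J$ and large $p$, write $\theta=b+e_j+tv$. Here $b\in V_j$, $e_j\in V_{j+1}\cap V_j^\perp$, $t\ge0$, and $v\perp V_{j+1}$ is a unit vector. We claim that

$$|e_j|\le\eta/(3c)\quad\text{implies}\quad(b,t)\in S_j.\tag{5.2}$$

Let $q_0$ be the density of $(y,w,v^\top x)$ under $Q$. Under $H_\theta$, the law of this vector is within total variation $|e_j|$ of $\varphi_{b,t}$. Hence the restriction $q_1$ of $\min(q_0,c\varphi_{b,t})$ to $[-Z,Z]^{m+2}$ has mass at least $1-\gamma-2\eta/3$. For $(y,w)\in C$ define

$$q(y,w,z)=\frac{1-\eta/3}{\operatorname{vol}C}\int_Cq_1(y^*,w^*,z)\,dy^*dw^*,$$

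and put $q=0$ outside the cubes. Then $q\le c\varphi_{b,t}$ and $\int q\ge1-\gamma-\eta$.

Let $f\in\mathcal F_k$. On $[-Z,Z]$ we have $0\le f\le L$, and each set $\{f>s\}$ is a union of at most $k+1$ intervals. Integrating (R1) over $s$ and using (3.2), we obtain

$$\int_C\int fq\,dz\,dy\,dw\le\frac{|I_C|}n+(2+L)\tau+L(k+1)\eta_0\le n_C$$

for small $\eta_0$. Since $q$ does not depend on $(y,w)$ within $C$, this says that $\lambda_q\le\bar\lambda$. This proves (5.2).

When $|e_j|\le\eta/(3c)$, it follows that

$$|a_j-\theta|\le(|a_j-b|^2+t^2)^{1/2}+|e_j|\le B_k+3\varepsilon/4.$$

The $e_j$ are orthogonal components of $\theta$, so at most $(3cF/\eta)^2$ indices violate this condition. For those indices, $|a_j-\theta|\le2F$. A sufficiently large fixed $J$ therefore gives $|\bar a-\theta|\le B_k+\varepsilon$.

*Step 4: removing the bound on $\theta$.* Let $s$ be the sample median of the $|y_i|$. By (R1),

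$$\frac{1-2\gamma}4\le Q(|y|\le s)\le\frac{cs}{|\theta|}.$$

Take the least integer $l_0\ge0$ with $2^{l_0}\ge4cs/(1-2\gamma)$, and start with $\hat\theta=0$. For $l=l_0,\dots,0$, compute $\bar a$ from the responses

$$2^{-l}\bigl(y_i-\hat\theta^\top x_i+\sqrt{4^l-1}\,\xi_i\bigr),$$

and replace $\hat\theta$ by $\hat\theta+2^l\bar a$.

At level $l$, the image of $Q$ is at most $cH_{\theta^*}$, where $\theta^*=2^{-l}(\theta-\hat\theta)$. Conditions (R1) and (R2) hold for all such transformations simultaneously, so the dependence of $\hat\theta$ on the data is harmless. By induction, $|\theta^*|\le F$ before the update and $|\hat\theta-\theta|\le2^l(B_k+\varepsilon)$ after it. The final $\hat\theta$ is the required estimate. □

**Proof of Theorem 3.2.** Fix $0<r<B_k$ and put $r_1=\operatorname{rad}S>r$. By Lemma 3.3(b), we can expand $\zeta_i=1+\sum_{j\ge2k+2}\zeta_{ij}(y,w)h_j(z)$. Put $\chi_{ij}=\int\zeta_{ij}^2\bar\lambda$, and choose $\chi\ge1$ with $\sum_j\chi_{ij}\le\chi$ for all $i$. Then

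$$\int(\zeta_{i,v}-1)(\zeta_{i,v^*}-1)\,dH_*=\sum_{j\ge2k+2}\chi_{ij}(v^\top v^*)^j.\tag{5.3}$$

Write an estimate as $(a,\tilde a)\in R^m\times R^{p-m}$, and put $\hat v=\tilde a/|\tilde a|$, chosen arbitrarily if $\tilde a=0$. For every outcome, at least one of the $N$ events $E_i=\{|a-b_i|^2+t_i^2\ge r_1^2\}$ occurs. On $E_i$,

$$|(a,\tilde a)-(b_i,t_iv)|^2\ge r_1^2\{1-(\hat v^\top v)_+^2\}.\tag{5.4}$$

(a) Increasing $n$ only helps the algorithm, so assume $n\ge p$. Put $\epsilon=(4\chi n)^{-1/(2k+2)}$. Random selection gives a set $\mathcal V$ of $\lfloor e^{(p-m)\epsilon^2/4}\rfloor$ unit vectors whose pairwise inner products are at most $\epsilon$ in absolute value. The size of $\mathcal V$ is superpolynomial in $p$.

Run the algorithm with the answers $H_*g$. Suppose such an answer is illegal under $H_{i,v}$, and put $e=|H_{i,v}g-H_*g|$. Then

$$\operatorname{Var}_*g\le H_{i,v}g\,(1-H_{i,v}g)+e<2ne^2.$$

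If this happens for $M$ vectors of $\mathcal V$, we sum the corresponding functions $\pm(\zeta_{i,v}-1)$ and apply Cauchy–Schwarz with (5.3). This gives

$$\frac{M^2}{2n}<\chi M+\chi M^2\epsilon^{2k+2},$$

so $M<4\chi n$. Thus all the answers are legal for all but a vanishing fraction of $\mathcal V$.

The Gram matrix of any $M$ vectors of $\mathcal V$ has norm at most $1+M\epsilon$. Hence at most $1/\epsilon$ of them satisfy $(\hat v^\top v)^2>2\epsilon$. Choose $i$ such that $E_i$ has probability at least $1/N$ in this run. By (5.4) and averaging over $\mathcal V$, there is a $v$ for which the error exceeds $r$ with probability at least $1/N-o(1)$. Since $r<B_k$ was arbitrary, (a) follows.

(b) By (5.3), the squared norm is obtained by truncating $(1+\sum_j\chi_{ij}s^j)^n$ at degree $d$ and taking the expectation at $s=v^\top v^*$, with $v,v^*$ independent and uniform. For $j\le d$ we have $0\le Es^j\le(d/(p-m))^{j/2}$. The squared norm therefore lies between 1 and

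$$\bigl\{1+\chi\,(d/(p-m))^{k+1}\bigr\}^n=1+o(1).$$

(c) Apply the estimate to the first $n$ observations. For some $i$ and infinitely many $p$, the event $E_i$ has probability at least $1/N$ under $H_*$. Under $H_{i,v}$, (5.4) shows that $E_i$ implies $\hat v^\top v\ge\sigma:=(1-r^2/r_1^2)^{1/2}$, apart from an event of probability $o(1)$.

This is impossible if $\zeta_i\equiv1$, for then the data are independent of $v$. So some $\chi_{ij}$ is positive. Choose a step function $g(y,w)$ with $\int g\zeta_{ij}\bar\lambda=1$, and average $g(y,w)h_j(\hat v^\top\tilde x)$ over the remaining $n$ observations. Given $\hat v$, this average has variance $O(1/n)$. Its mean is 0 under $H_*$ and $(\hat v^\top v)^j$ under $H_{i,v}$.

Accept $H_*$ when $E_i$ occurs and the average is below $\sigma^j/2$. This happens with probability at least $1/N-o(1)$ under $H_*$, and with probability $o(1)$ under the alternative. □

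**Proof of Theorem 3.3.** Theorem 4.1(b) and the first two inequalities of Theorem 4.1(a) are proved below without using the present theorem. They give $B_6<\infty$, because $\Lambda_6\ge(1-\gamma)K_6(0)=35(1-\gamma)/16>1$.

Let $r<B_\infty$. Choose centered $k$-compatible sets whose radii tend to $B_\infty$, and argue as in the proof of Lemma 3.1, using a diagonal subsequence. We obtain a finite set of radius greater than $r$, with functions $q_i$ that witness its $k$-compatibility for every $k$.

The ratio $q_i/\phi(z)$ is bounded, and polynomials are dense in $L^2(\phi)$. Therefore $\lambda_{q_i}$ increases to $\operatorname{ess\,sup}_zq_i/\phi(z)$ as $k\to\infty$. By monotone convergence, there is a probability density $\bar\lambda$ with $q_i\le\bar\lambda\phi$ for all $i$.

The single law $\bar\lambda\otimes N(0,I_{p-m})$ thus belongs to $\mathcal P_\theta$ for all the $2N$ parameters $\theta=(b_i,\pm t_iv)$, where $v$ is any fixed unit vector. These parameters have circumradius greater than $r$. For one of them, the error exceeds $r$ with probability at least $1/(2N)$. □

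**Proof of Theorem 4.1.** (a) Clearly $B_k\ge R_k$. By Remark 2.1, every point of a $k$-compatible set has $t\le R_k$.

Let $\bar\varphi_1,\bar\varphi_2$ be the $(y,w)$-marginals of the nominal densities at two points of such a set. The corresponding marginals of $q_1,q_2$ are both at most $\bar\lambda$, so their minimum has mass at least $1-2\gamma$. Using the set $\{|y-b_1^\top w|<|y-b_2^\top w|\}$ to bound the overlap, we get

$$\frac{1-2\gamma}c\le\int\min(\bar\varphi_1,\bar\varphi_2)\le\frac2\pi\arctan\frac{2\sqrt{1+\max(t_1,t_2)^2}}{|b_1-b_2|}.\tag{5.5}$$

Thus the $b$'s have diameter at most $2\beta\sqrt{1+R_k^2}$. Jung's theorem, which bounds the circumradius by the diameter divided by $\sqrt2$, gives $B_k^2\le R_k^2+2\beta^2(1+R_k^2)$. The same argument with $t=0$, applied to the $2N$ parameters in the preceding proof, gives $B_\infty\le\sqrt2\beta$.

For the two points $(\pm\beta,0)$ with $m=1$, equality holds throughout (5.5). Put $q_0=c\min(\bar\varphi_1,\bar\varphi_2)$ and

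$$q_i=\Bigl\{q_0+\frac{\gamma}{c-1+2\gamma}(c\bar\varphi_i-q_0)\Bigr\}\phi(z).$$

These functions satisfy (2.1) with $\eta=0$ and $\int\max_i\lambda_{q_i}=1$, for every $k$. Hence $B_k\ge\beta$.

(b) By (a), it suffices to consider $R_k$. If $\Lambda_k\le1$, take $q=c\varphi_t1_{\{|z|\le a_0\}}$. Then $\int\lambda_q\le\int K_kq=\Lambda_k\le1$ for every $t$, so $R_k=\infty$.

For the converse, the Hermite recurrence gives $(h_j^2+h_{j-1}^2)'=2zh_{j-1}^2$. Hence $K_k$ increases with $|z|$, as shown by Nikolov (2003). Every $q$ in (2.1) with $\eta=0$ therefore has $\int K_kq\ge\Lambda_k$.

Let $\psi=(h_0,\dots,h_k)^\top$. Since $|\psi'|\le\sqrt k\,|\psi|$, the angle between $\psi(s)$ and $\psi(z)$ is at most $\sqrt k\,|s-z|$. For $t>0$, the polynomial $f_y(z)=\{\psi(y/t)^\top\psi(z)\}^2/K_k(y/t)$ belongs to $\mathcal F_k$, and

$$f_y(z)\ge K_k(z)\{1-k(y-tz)^2/t^2\}.$$

If $t$ is compatible, it follows that $1\ge\int f_yq\ge\Lambda_k-ck(k+1)/t^2$. □

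**Proof of Theorem 4.2.** Here $\beta=\tan\pi\delta$, so by Theorem 4.1(a) it suffices to prove the asymptotic formula for $R_k$.

Put $Y=y/\sqrt{1+t^2}$ and $\rho=t/\sqrt{1+t^2}$. Under $\varphi_t$, the conditional law of $z$ given $Y$ is $N(\rho Y,1-\rho^2)$. Let $g$ be a polynomial of degree at most $2k$, with $\|g\|_\infty=\max_{[-1,1]}|g|$. For $L\ge1$ put $f(z)=g(\operatorname{sgn}(Y)z/L)$. The Hermite expansion gives

$$E(f\mid Y)-\int f\phi=\sum_{j=1}^{2k}g_j\rho^jh_j(|Y|),\tag{5.6}$$

where $g_1=g'(0)/L+O(\|g\|_\infty L^{-3})$ and $g_j=O(\|g\|_\infty L^{-j})$.

*Upper bound.* Let $g$ attain $A_k$, and take $L=\sqrt{2\log(1/\delta)}$. If $t$ is compatible, then $\int fq\le\int f\phi\,dz$, the right side being independent of $Y$. The function $\varphi_t-q$ lies between 0 and $\varphi_t$ and has mass at most $\delta$. Hence

$$\frac\rho L\Bigl\{A_k\sqrt{2/\pi}+O(1/L)\Bigr\}\le\int f\,(\varphi_t-q)\le\delta+E(f;|z|>L)=\delta+O(\delta/L).$$

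This gives the upper bound for $\rho$, and therefore for $t$.

*Lower bound.* Every nonnegative $g$ satisfies $g'(0)\le A_k\|g\|_\infty$. By the minimax theorem, there is a measure $\nu$ of mass $A_k$ on $[-1,1]$ with $g'(0)\le\int g\,d\nu$ for all such $g$. Fix a small $\epsilon>0$. Smoothing $\nu$ and adding a small constant gives a bounded function $\omega\ge0$ on $[-1,1]$ and a number $\sigma>0$ such that

$$\int\omega\le A_k+\epsilon,\qquad\int g\omega\ge g'(0)_++\sigma\|g\|_\infty\quad\text{for all }g\ge0.$$

Take $L=\sqrt{2(1-\epsilon)\log(1/\delta)}$, and define $\rho$ by

$$(\rho/L)(\sqrt{2/\pi}+\epsilon)(A_k+\epsilon)=(1-\epsilon)\delta.$$

Form $q$ from $\varphi_t$ as follows. Delete all the mass on $|Y|>L^2$, which is $o(\delta)$. For the remaining $Y$, subtract

$$\rho L^{-2}(|Y|+\epsilon)\,\omega(\operatorname{sgn}(Y)z/L)$$

from the conditional density of $z$. The subtracted term is at most $\delta^{1-o(1)}$, while the conditional density on $|z|\le L$ is at least $\delta^{1-\epsilon+o(1)}$. So for small $\delta$ we have $q\ge0$ and $\int q\ge1-\delta$.

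For $g\ge0$, the subtraction lowers $E(f\mid Y)$ by at least

$$(\rho/L)\{|Y|g'(0)+(|Y|+\epsilon)\sigma\|g\|_\infty\}.$$

For small $\delta$ this exceeds the right side of (5.6), uniformly in $g$ and in $|Y|\le L^2$. Thus $\lambda_q$ is at most the marginal density of $y$, and $t$ is compatible. Letting $\epsilon\to0$ proves the asymptotic formula.

*The constants.* If $g$ is admissible for $A_k$, the odd part of $2g-1$ has degree at most $2k-1$ and is bounded by 1 on $[-1,1]$. Bernstein's inequality gives $A_k\le k-1/2$. For $k=1$ this bound is attained by $g(s)=(1+s)^2/4$.

For the lower bound, let $\mathsf T_k$ be the Chebyshev polynomial and $\vartheta=\pi/2-\pi/(4k)$. The polynomials $g(s)=\mathsf T_k(\cos\vartheta\pm(1-\cos\vartheta)s)^2$ are admissible, and one of them has $g'(0)=k\tan(\vartheta/2)\ge k-\pi/4$. □

## References

Adil, D., Błasiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

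Ando, M. and Kimura, M. (2003). A characterization of the neighborhoods defined by certain special capacities and their applications to bias-robustness of estimates. *J. Statist. Plann. Inference* **116**, 61–90.

Ando, M. and Kimura, M. (2015). The maximum asymptotic bias of robust regression estimates over (c, γ)-contamination neighborhoods. Technical Report NANZAN-TR-2014-01.

Bădoiu, M. and Clarkson, K. L. (2008). Optimal core-sets for balls. *Comput. Geom.* **40**, 14–22.

Berrendero, J. R. and Zamar, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* **29**, 224–251.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. *NeurIPS*.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

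Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A. and Stewart, A. (2018). Robustly learning a Gaussian: getting optimal error, efficiently. *SODA*.

Diakonikolas, I., Kane, D. M., Pensia, A. and Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *NeurIPS*.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. *SODA*.

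Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**, Article 8.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* **21**, 314–337.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Karmalkar, S., Klivans, A. R. and Kothari, P. K. (2019). List-decodable linear regression. arXiv:1905.05679.

Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–327.

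Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17**, 1608–1630.

Nikolov, G. (2003). The Christoffel function for the Hermite weight is bell-shaped. *J. Approx. Theory* **125**, 145–150.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**, 60–72.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
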